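# One-Pass Estimation of Exponentially Ill-Conditioned Covariance Determinants Needs Nearly Quadratic Memory or Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory needed to estimate a covariance determinant from one pass over $N$ independent $M$-dimensional complex Gaussian vectors is studied. For condition numbers up to $\kappa\ge M$, the sample covariance solves the problem with $O(M^2\log\kappa)$ bits. Suppose that $N\ge M$, $\log N=o(M)$ and $\log\kappa\ge cM\log^2N$. It is proved that every estimator with $o(M^2\log\kappa/\log^3N)$ bits then has asymptotically the worst-case log-determinant error of a guess that ignores the data. The same holds for the Hadamard ratio, and block-diagonal structure cannot be detected. Conversely, if $\log\kappa\ge M$ and $1\le L\le M^{1/3}$, then $O(M^2\log\kappa/L^2)$ bits and $(\log\kappa)^{O(L)}$ samples give constant error.**

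***Index Terms*—Covariance Determinant, Gaussian Entropy, Hadamard Ratio, Memory-Sample Trade-off, Streaming, Spectrum Sensing.**

## I. INTRODUCTION

Many multichannel detectors depend on a covariance matrix only through determinants. Two examples are the Gaussian entropy and the Hadamard ratio, which underlies the generalized coherence [2]. The usual estimator forms the $M\times M$ sample covariance and needs $O(M)$ samples [3], [4]. De Cabrera, Riba and Vázquez [1] proposed to bypass the matrix and to obtain the determinant from a kernel estimate of entropy. Their aim was robustness, but their statistic has another notable feature: when averaged over disjoint pairs, it holds only one sample at a time. This raises the question of whether the determinant is really a cheaper object than the matrix.

In learning theory, Raz [5] proved that learning parities needs quadratic memory or exponentially many samples. For continuous data, memory bounds are known for regression [6]–[8] and for detecting correlations and other structures [9]–[11]. As far as we know, the sample bounds in those works are polynomial in the dimension and in the number of bits of precision. Memory bounds are also known for optimization with an oracle [12]. The closest work is that of Blanchard [13], who obtained superpolynomial query bounds for feasibility problems from random subspaces at geometrically spaced scales and a recursion over nested time periods. We borrow this layered design. That proof, however, examines the vectors queried by the algorithm. A determinant estimator makes no queries and outputs a single number.

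In this paper it is shown that, at exponentially large condition numbers, a polynomial sample size requires the memory of the whole matrix up to a factor $O(\log^3M)$. The underlying result is an indistinguishability theorem: random interference that occupies a small fraction of the dimensions hides even an enormous change in all the others. The proof tracks minors of the derivative of the state transition probabilities with respect to the covariance. A recursive estimator shows that substantial memory savings become possible with stretched-exponentially many samples.

## II. FINITE-MEMORY PROCESSING

Let $x_1,\dots,x_N$ be i.i.d. $\mathcal{CN}(0,\Sigma)$ vectors in $\mathbb C^M$, with $M\ge2$. An *$(S,N)$ processor* has $2^S$ states and a fixed initial state. At time $t$ it draws its next state by an arbitrary measurable randomized rule that depends on $t$, on its current state and on the exact value of $x_t$. Its output is a possibly randomized function of the last state. Computation is unrestricted. A *detector* is a processor with binary output, and $P_D(\Sigma)$ is the probability that it outputs one.

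We write $A^*$ for the conjugate transpose, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. Logarithms are natural unless indicated. The letter $c$ denotes sufficiently large absolute constants.

Fix $r=2^m$, an integer $L\ge1$ and $0<\delta<1$. The *layered interference* is

$$\Gamma=\sum_{\ell=1}^{L+m}\delta^{2(\ell-1)}A_\ell A_\ell^*, \tag{1}$$

where the $A_\ell$ are independent matrices with $M$ rows and i.i.d. $\mathcal{CN}(0,1)$ entries. They have $40r$ columns for $\ell\le L$ and $40r\,2^{L-\ell}$ columns for $\ell>L$. Hence $\operatorname{rank}\Gamma\le40r(L+1)$.

**Theorem 1.** *Let $2\le r\le M$, $N\le2^L$, $0<\eta\le\delta$ and $\Lambda=MN(1+\log(1/\eta))$. Assume that*

$$\log(1/\delta)\ge c\left(S/r^2+Lr\log\Lambda\right). \tag{2}$$

*Then, for every $(S,N)$ detector and every deterministic $0\preceq\Delta\preceq\delta^{2(L+m)}I$,*

$$E\left|P_D(\Gamma+\eta I+\Delta)-P_D(\Gamma+\eta I)\right|\le\sqrt\delta. \tag{3}$$

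The noise level $\eta$ enters (2) only through an iterated logarithm. The hidden term $\Delta$ may therefore be vastly stronger than the noise. The theorem is proved in Section IV.

## III. COVARIANCE DETERMINANT ESTIMATION

Let $\mathcal C_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$, with $\kappa\ge M$. The direct approach stores $2M$ rounded samples in $O(M^2\log\kappa)$ bits. After removal of a known bias, it estimates $\log\det\Sigma$ with error $O(1)$ [3], [4]. At the other extreme, the constant $-\frac12M\log\kappa$ has error at most $\frac12M\log\kappa$.

The next two results (see Appendix VII-6) assume that $0<\beta<1/6$ and

$$M\le N\le e^{\beta M/c},\qquad \log\kappa\ge cM\log^2N,\qquad S\le\frac{\beta^3M^2\log\kappa}{c\log^3N}. \tag{4}$$

**Corollary 1.** *Under (4), for every $(S,N)$ estimator of $\log\det\Sigma$ there is a $\Sigma\in\mathcal C_\kappa$ at which, with probability at least $0.45$, its error is at least*

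$$\left(\tfrac12-3\beta\right)M\log\kappa.$$

*The same holds for the logarithm of the Hadamard ratio $\det\Sigma/\prod_i\Sigma_{ii}$.*

Now let $z\sim\mathcal{CN}(0,\Sigma)$ and $g\sim\mathcal{CN}(0,I)$ be independent. Suppose that each observation is $(z,g)$ under $\mathcal H_0$ and $(z+\kappa^{-3\beta/2}g,\,g)$ under $\mathcal H_1$. The composite covariance is block diagonal under $\mathcal H_0$.

**Corollary 2.** *Under (4), for every $(S,N)$ detector there is a $\Sigma\in\mathcal C_\kappa$ at which its detection and false-alarm probabilities differ by at most $0.1$, although the mutual information between the two blocks under $\mathcal H_1$ is at least $(1-4\beta)M\log\kappa$.*

With enough samples, the matrix can nevertheless be bypassed (see Appendix VII-7).

**Theorem 2.** *Let $\log\kappa\ge M$ and let $1\le L\le M^{1/3}$ be an integer. There is a processor with*

$$S\le cM^2\log\kappa/L^2,\qquad N\le(\log\kappa)^{cL}$$

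*that estimates $\log\det\Sigma$ within $1$, with probability at least $0.9$, for every $\Sigma\in\mathcal C_\kappa$.*

## IV. PERFORMANCE ANALYSIS

Throughout the proof of Theorem 1, $K$ denotes quantities bounded by $\Lambda^{cr^2}$, which may change from line to line. The lemmas hold for every integer $1\le r\le M$.

### A. Minors of the derivative

Let $\|P\|_\infty=\max_u\sum_v|P_{uv}|$, which is a submultiplicative norm. An *array of size $s$* is a function $P(\Sigma)=E_\Sigma[T(x_1,\dots,x_N)]$, where $T$ is an $s\times s$ matrix with $\|T\|_\infty\le1$. The transition matrix of a processor over any time interval is an array of size $2^S$, and $P_D$ is an array of size one.

For $V\in\mathbb C^{M\times r}$, define

$$D_VP(\Sigma)=\det(\partial/\partial H)\,P(\Sigma+VHV^*)\big|_{H=0}.$$

This constant-coefficient operator multiplies $e^{\operatorname{tr}Q\Sigma}$ by its symbol $\det(V^*QV)$. The characteristic function of fewer than $r$ samples is such an exponential, with $\operatorname{rank}Q<r$. Hence $D_V$ annihilates every array that uses fewer than $r$ samples.

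Given an array $P$ and a random matrix $\Gamma'\succeq0$, we call $F(\Sigma)=P(\Gamma'+\eta I+\Sigma)$ a *masked array*. We set

$$\varepsilon_r(F,\tau)=\sup E\|D_VF(\Sigma)\|_\infty,$$

where the supremum is over deterministic $\Sigma$ and $V\in\mathbb C^{M\times r}$ with $VV^*\preceq\Sigma$ and $\|V\|\le\tau$. A small value means that, below the scale $\tau$, the array behaves as if it used fewer than $r$ samples.

### B. Joining two intervals

Joining two intervals at most doubles this effective number of samples (see Appendix VII-2).

**Lemma 1.** *For masked arrays with the same $\Gamma'$,*

$$\varepsilon_{2r}(F_1F_2,\tau)\le K\left(\varepsilon_r(F_1,\tau)+\varepsilon_r(F_2,\tau)+\eta^M\right).$$

### C. Adding one layer

A layer of interference halves that number again, much as a random restriction simplifies a circuit in Håstad's switching lemma [14] (see Appendix VII-5).

**Lemma 2.** *Let $F$ be a masked array of size $s$, let $0<\tau\le1$ and $\eta\le\delta<1$. Let $A$ be an independent $M\times40r$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries, and put $F'(\Sigma)=F(\tau^2AA^*+\Sigma)$. Then*

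$$\varepsilon_r(F',\delta\tau)\le K\left(\varepsilon_{2r}(F,\tau)+\delta^rs^{1/r}\right).$$

The proof first represents $F$, up to a small remainder, as a bounded signed statistic of $2r$ random vectors. It then uses the following inequality (see Appendix VII-4), which is the only place where the memory enters.

Here $\mathbb B$ denotes the operator-norm unit ball of the matrix space in question. For $W\in\mathbb C^{r\times 2r}$ and a set $\mathcal I$ of $r$ columns, $\det\partial_{\mathcal I}$ is the corresponding minor of the matrix of Wirtinger derivatives $\partial/\partial W$.

**Lemma 3.** *Let $p=38r$, and let $a\in\mathbb C^{r\times p}$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Let $f(Z,W)$ be an $s\times s$ matrix function of $Z\in\mathbb B\subset\mathbb C^{p\times2r}$ and $W\in\mathbb C^{r\times2r}$. Assume that $f$ and its $W$-derivatives are continuous and that $\|f\|_\infty\le1$. Then*

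$$E\left\|\int_{\mathbb B}(\det\partial_{\mathcal I}f)(Z,aZ)\,dZ\right\|_\infty\le Ks^{1/r}.$$

No bound on the derivatives of $f$ is assumed.

### D. Proof of Theorem 1

Mask with the first $\ell$ layers of (1). Let $\epsilon_\ell$ be the largest value of $\varepsilon_r(F,\delta^\ell)$ over transition matrices of intervals of length at most $2^\ell$. Since $r\ge2$, we have $\epsilon_0=0$. Split each interval in two. Lemmas 1 and 2, with $\eta^M\le\delta^r$, give

$$\epsilon_{\ell+1}\le K\left(\epsilon_\ell+\delta^r2^{S/r}\right),\qquad 0\le \ell<L.$$

By (2), $\epsilon_L\le(2K)^L\delta^r2^{S/r}\le\delta^{0.9r}$. This bound passes to $P_D$, which is one row of the full transition matrix multiplied by a vector with entries in $[0,1]$.

The last $m$ layers are applied to $P_D$ alone, for which $s=1$. Use Lemma 2 with $j=r/2,r/4,\dots,1$ in place of $r$. If $\varepsilon_{2j}\le\delta^{1.8j}$ before a layer, then after it

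$$\varepsilon_j\le\Lambda^{cj^2}\left(\delta^{1.8j}+\delta^j\right)\le\delta^{0.9j},$$

again by (2). Thus $F(\Sigma)=P_D(\Gamma+\eta I+\Sigma)$ satisfies $\varepsilon_1(F,\delta^{L+m})\le\delta^{0.9}$.

Write $\Delta=\sum_{i\le M}v_iv_i^*$ and $\varphi(t)=F(t\Delta)$. Then $t\varphi'(t)=\sum_iD_{\sqrt t\,v_i}F(t\Delta)$, so $E|\varphi'(t)|\le M\delta^{0.9}/t$. Appendix VII-1 also gives $|\varphi'(t)|\le cMN/\eta$. Splitting the integral at $t=\eta^2$,

$$E|\varphi(1)-\varphi(0)|\le cMN\eta+2M\delta^{0.9}\log(1/\eta)\le\sqrt\delta.\qquad\blacksquare$$

## V. EXAMPLES

Call $\log_2\kappa$ bits a *word*, and let $M$ be large.

First fix $\alpha\ge1$, and let $N\le M^\alpha$ and $\log\kappa\ge c\alpha^2M\log^2M$. By Corollary 1, even an error of $\frac14M\log\kappa$ with probability $0.9$ needs $M^2/(c\alpha^3\log^3M)$ words.

Next let $\kappa=2^{M^2}$, and allow $M^{2-\gamma}$ words for a fixed $0<\gamma<2/3$. By Corollary 1 and Theorem 2, the least $N$ that gives unit error with probability $0.9$ satisfies

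$$M^{\gamma/3}/c\le\log N\le cM^{\gamma/2}\log M.$$

Finally, at the same $\kappa$, every estimator that keeps $O(M)$ words needs $\exp(\Omega(M^{1/3}))$ samples. This covers the kernel statistic of [1] computed at that precision on disjoint pairs, however its diagonal bandwidth is adapted.

## VI. CONCLUSIONS

For one-pass processing of exponentially ill-conditioned Gaussian data with polynomially many samples, the determinant needs almost as much memory as the covariance matrix. So does the decision whether that matrix is block diagonal. Two questions remain. One is the gap between the exponents $\gamma/3$ and $\gamma/2$ in Section V. The other is the case of moderate condition numbers, which the factor $K$ puts beyond the present proof.

## VII. APPENDICES

### 1) Analytic estimates

In this appendix $j\le41r$, and all orders of differentiation are $O(r^2)$.

*a) Derivative bounds.* Put $h=1/(8MN)$. For any complex matrix $B$ with $\|B\|\le h$, the function

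$$\pi^{-M}\det(I+B)^{-1}e^{-z^*(I+B)^{-1}z}$$

has $L^1$ norm at most $(1-3h)^{-M}$, and $(1-3h)^{-MN}\le2$. Let $\Sigma\succ0$ and $C\in\mathbb C^{M\times j}$ with $CC^*\preceq\Sigma$. After whitening, we see that $P(\Sigma+CHC^*)$ extends holomorphically to $\|H\|\le h$, with norm at most $2$. Cauchy's estimates give

$$\|\partial_H^\alpha P(\Sigma+CHC^*)\|_\infty\le K\qquad(\|H\|\le h/2). \tag{5}$$

In the same way, the first derivative in any direction $\Delta$ with $0\preceq\Delta\preceq\Sigma/\eta$ has norm at most $2/(h\eta)$.

*b) Interpolation.* Let $G(H)$ be holomorphic with values in a Banach space, with $\|G\|\le K$ for $\|H\|\le h/2$. Suppose that $G=G_1+G_2$ on the Hermitian matrices of this ball, with $G_1$ smooth. Let $\mathcal L$ be a constant-coefficient operator of order $q=O(r^2)$ whose coefficients have absolute sum at most $K$. Then

$$\|\mathcal LG(0)\|\le K\left(\sup\|\mathcal LG_1\|+\sup\|G_2\|+\eta^M\right), \tag{6}$$

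with suprema over those Hermitian matrices.

To prove this, take a Taylor polynomial $T$ of $G$, of degree between $q$ and $\Lambda^c$, such that $\|G-T\|\le K\eta^M$ for $\|H\|\le h/4$. In real coordinates, take a cube of side $\Lambda^{-c}$ centered at zero inside this smaller ball. Let $H_0$ maximize $\|\mathcal LT\|$ on it.

Markov's polynomial inequality holds in Banach spaces by duality. It gives a subcube containing $H_0$, again of side at least $\Lambda^{-c}$, on which $\|\mathcal LT-\mathcal LT(H_0)\|\le\frac12\|\mathcal LT(H_0)\|$. Let $\chi$ be the probability density on the subcube formed from rescaled factors $(1-t^2)^{q+1}$. Then

$$\|\mathcal LG(0)\|=\|\mathcal LT(0)\|\le2\left\|\int\chi\,\mathcal LT\right\|.$$

Write $T=G_1+G_2+(T-G)$ and integrate by parts in the last two terms. The derivatives of $\chi$ up to order $q$ have $L^1$ norm at most $K$, which proves (6). We always use the norm $E\|\cdot\|_\infty$.

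*c) Other minors.* Let $F$ be a masked array. Let $C\in\mathbb C^{M\times j}$ satisfy $CC^*\preceq\Sigma$ and $\|C\|\le\lambda\tau$, with $\lambda\ge1$. For every minor $\det\partial_{\mathcal{IJ}}$ of $\partial/\partial H$ of size at least $r$,

$$E\left\|\partial_H^\alpha\det\partial_{\mathcal{IJ}}\,F(\Sigma+CHC^*)\big|_{H=0}\right\|_\infty\le K\lambda^{2r}\left(\varepsilon_r(F,\tau)+\eta^M\right). \tag{7}$$

By Laplace expansion, it suffices to treat minors of size $r$. The symbol of such a minor is $\det(C_{\mathcal J}^*QC_{\mathcal I})$, where the subscripts select columns. For $|\omega|=1$, put $V_\omega=(C_{\mathcal J}+\omega C_{\mathcal I})/(3\lambda)$. Comparing symbols shows that the minor is $(3\lambda)^{2r}$ times the average of $\omega^{-r}D_{V_\omega}$ over the circle.

We have $\|V_\omega\|\le\tau$, and $V_\omega V_\omega^*\preceq\Sigma/2\preceq\Sigma+CHC^*$ for Hermitian $H$ with $\|H\|\le1/2$. At every such $H$, the minor applied to $F$ thus has expected norm at most $(3\lambda)^{2r}\varepsilon_r(F,\tau)$. Now (5) and (6), with $G_1=0$, give (7).

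### 2) Proof of Lemma 1

Let $V$ have $2r$ columns, and put $G_i(H)=F_i(\Sigma+VHV^*)$. The expansion of the determinant of a sum gives

$$\det\partial\,(G_1G_2)=\sum_{|\mathcal I|=|\mathcal J|}\pm(\det\partial_{\mathcal{IJ}}G_1)(\det\partial_{\mathcal I^c\mathcal J^c}G_2).$$

There are at most $K$ terms, and in each one some minor has size at least $r$. Bound that factor by (7) and the other by the deterministic bound (5). ∎

### 3) An inversion formula with remainder

The formula below is related to the inversion of Radon transforms on complex Grassmannians by differential operators [15]. Let $e_i$ denote the sum of the principal $i\times i$ minors, with $e_0=1$. Define differential operators with polynomial coefficients by

$$\mathcal E_i\,e^{\operatorname{tr}Q\Xi}=e_i(\Xi Q)\,e^{\operatorname{tr}Q\Xi},\qquad\mathcal D_j=\sum_{i=0}^{j-1}\frac{(j-1-i)!}{(j-1)!}\,\mathcal E_i.$$

We use three properties.

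- They commute with every substitution $\Xi=C\Omega C^*$, because $e_i(C\Omega C^*Q)=e_i(\Omega C^*QC)$.
- They commute with one another, because all congruence-invariant differential operators on the positive definite cone do [16, Ch. XIV].
- On $j\times j$ matrices, $\mathcal E_j=\det\Omega\,\det(\partial/\partial\Omega)$.

Let $C$ have $j$ columns, let $v$ be uniform on the unit sphere of $\mathbb C^j$, and put $\Xi_t=C(I-tvv^*)C^*$. For every $\Phi$ that is smooth near the positive semidefinite cone,

$$\Phi(CC^*)=E(\mathcal D_j\Phi)(\Xi_1)+\int_0^1\frac{t^{j-1}}{(j-1)!}\,\frac{E(\mathcal E_j\Phi)(\Xi_t)}{1-t}\,dt. \tag{8}$$

To prove this, we may take $C=I$. The factor $\det\Xi_t=1-t$ then cancels the denominator. It suffices to treat $\Phi(\Xi)=e^{\operatorname{tr}Q(\Xi-I)}$, since differentiation in $Q$ gives all polynomials and approximation gives all smooth functions. By analyticity and unitary invariance, we may take $Q=\operatorname{diag}(q_1,\dots,q_j)\succ0$.

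On the positive orthant, put $\sigma=\sum_lw_l$, $q_{\mathcal J}=\prod_{l\in\mathcal J}q_l$ and $w_{\mathcal J}=\sum_{l\in\mathcal J}w_l$. The vector with entries $w_l=|v_l|^2$ is uniform on the simplex $\sigma=1$, and $e_i(\Xi_1Q)=\sum_{|\mathcal J|=i}q_{\mathcal J}(1-w_{\mathcal J})$. The first term on the right of (8) is therefore the flux through that simplex of the field

$$X_l=w_l\,e^{-q\cdot w}\sum_{\mathcal J\not\ni l}(j-1-|\mathcal J|)!\,q_{\mathcal J}\,\sigma^{|\mathcal J|-j}.$$

This field has no flux through the coordinate faces, and its flux through $\sigma=t$ tends to $1$ as $t\to0$. With $T_i=(j-i)!\,\sigma^{i-j-1}\sum_{|\mathcal J|=i}q_{\mathcal J}w_{\mathcal J}$, differentiation gives

$$\operatorname{div}X=e^{-q\cdot w}\sum_{i=0}^{j-1}(T_i-T_{i+1})=-e^{-q\cdot w}\det Q.$$

The second term of (8) equals $\det Q\int_{\sigma\le1}e^{-q\cdot w}dw$. The divergence theorem now proves (8).

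### 4) Proof of Lemma 3

The proof combines a continuous form of the density-restoring partition of [17] with Fourier estimates of the kind used for inner-product extractors [18] and projections of measures [19].

Write $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}x^*y$ and $\vartheta(\Psi)=\det(I+\Psi\Psi^*)$. All spaces below have dimension $O(r^2)$, so their unit balls have volume between $1/K$ and $K$. If such a space is tiled by cubes of Frobenius diameter one, the suprema of $e^{-\|x\|_F^2/4}$ over the cubes sum to at most $K$. Integrating one column at a time also gives

$$\int_{\mathbb C^{r\times2r}}\vartheta(\xi)^{-3r}d\xi\le K. \tag{9}$$

*a) Spread matrices.* A *box* in $\mathbb C^{p\times q}$, with $q\le2r$, is a set $x+\mathbb B\Theta$ with $\Theta$ invertible and $\|\Theta\|\le1$. Its volume is $|\det\Theta|^{2p}\operatorname{vol}\mathbb B$. Call a random $U\in\mathbb B$ *spread* if every box has probability at most $2|\det\Theta|^{1.8p}$. The uniform law on $\mathbb B$ is spread.

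For a spread $U$ and all $\Psi$ and $x$,

$$E\,e^{-\|U\Psi-x\|_F^2/4}\le K\vartheta(\Psi)^{-0.9p}. \tag{10}$$

Indeed, let $\Theta=(I+\Psi\Psi^*)^{-1/2}$. Adding $\|U\|_F^2\le q$ and completing the square gives $\|U\Psi-x\|_F^2\ge\|(U-x')\Theta^{-1}\|_F^2-q$ for some $x'$. Summing over the tiling gives (10).

Now let $\nu_1,\dots,\nu_s$ be nonnegative measures whose sum is at most Lebesgue measure on $\mathbb B$. We claim that each is a countable sum of *pieces* $m_j\operatorname{Law}(x_j+U_j\Theta_j)$, with $U_j$ spread and $\|\Theta_j\|\le1$, such that, over all pieces of all the measures,

$$\sum_jm_j|\det\Theta_j|^{-4}\le Ks^{20/p}. \tag{11}$$

To construct them, let $\nu$ be what remains of $\nu_v$, and let $t>0$ be its mass. Choose a box for which $\nu(\text{box})/|\det\Theta|^{1.8p}$ is at least half its supremum, which is finite by the volume bound. Remove the restriction of $\nu$ to this box. A box taken relative to a box is again a box, so the rescaled piece is spread.

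Comparison with the box $\mathbb B$ shows that the piece has mass at least $\frac t2|\det\Theta|^{1.8p}$. The volume bound then gives $|\det\Theta|^{0.2p}\ge t/K$. Each step removes mass at least $t^{10}/K$, so the procedure exhausts $\nu_v$. Its contribution to (11) is at most $K\int_0^{\nu_v(\mathbb B)}t^{-20/p}dt$. Concavity in the masses $\nu_v(\mathbb B)$ proves (11).

*b) Reduction to a density estimate.* By the tiling, we may replace the law of $a$ by Lebesgue measure on a translate of $\mathbb B$. The translation $a_0$ is absorbed by $W\mapsto W+a_0Z$. Partition $\mathbb B$ according to the row $u$ that attains the norm in the lemma, and split these $s$ sets, in the variable $a^*$, into pieces.

On a piece we have $a=x^*+\Theta^*U^*$. Replacing $f(Z,W)$ by $f(Z,x^*Z+\Theta^*W)$ multiplies the minor by $\det\Theta^*$. By (11) and Hölder's inequality, $\sum_j m_j|\det\Theta_j|^{-1}\le Ks^{5/p}$. Since $10/p\le1/r$, it remains to prove, for one row $(f_v)$ and for $a^*$ spread, that

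$$E\sum_v\left|\int_{\mathbb B}(\det\partial_{\mathcal I}f_v)(Z,aZ)\,dZ\right|\le Ks^{5/p}. \tag{12}$$

Let $\nu_1,\dots,\nu_s$ be as in a), on $\mathbb C^{p\times2r}$. Let $\psi_j$ be $\det\partial_{\mathcal I}$ applied to the law of $a(x_j+U_j\Theta_j)$ given $a$. We show below that $\psi_j$ is almost surely a function and that

$$\sup_W\sum_jm_j\,E|\psi_j(W)|\le Ks^{5/p}. \tag{13}$$

This implies (12). For a smooth nonnegative approximate identity $\chi$ of shrinking support, the integral in (12) is, up to sign, the limit of

$$\int_{\|W\|\le2}\int_{\mathbb B} f_v(Z,W)\,(\det\partial_{\mathcal I}\chi)(W-aZ)\,dZ\,dW.$$

For each fixed $W$, apply (13) to the positive and negative parts of the real and imaginary parts of $f_v(Z,W)\,dZ$. Convolution with $\chi$ preserves the bound. Integration in $W$ and Fatou's lemma give (12).

*c) A Fourier bound.* Let $\mu$ be the law of $a$ and $\hat\mu$ its characteristic function. For the piece $j$, take $Z\sim x_j+U_j\Theta_j$ and $U,U'\sim U_j$, independent of one another and of $a$. Write $\mathbb E=\sum_jm_jE$, which has total mass at most $K$. For $\xi_0,\xi\in\mathbb C^{r\times2r}$, put $\Psi=[\xi_0,\xi]$ and $\zeta=\xi_0Z^*+\xi(U-U')^*$. We claim that

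$$\mathbb E|\hat\mu(\zeta)|^2\le K\vartheta(\Psi)^{-0.8p}\le K\left(\vartheta(\xi_0)\vartheta(\xi)\right)^{-0.4p}. \tag{14}$$

With $T=(I+\xi\xi^*)^{-1/2}$, we have $\|T\xi(U-U')^*\|_F\le2\sqrt r$. Hence

$$e^{-\|\zeta-x\|_F^2}\le K\,e^{-\|\zeta-x\|_F^2/2}\,e^{-\|T(\xi_0Z^*-x)\|_F^2/4}.$$

Apply (10) to the first factor as a function of $U$. Then apply it to the second as a function of $Z$, whose distribution under $\mathbb E$ is dominated by Lebesgue measure on $\mathbb B$. As $\vartheta(\xi)\vartheta(T\xi_0)=\vartheta(\Psi)$,

$$\sup_x\mathbb E\,e^{-\|\zeta-x\|_F^2}\le K\vartheta(\Psi)^{-0.9p}. \tag{15}$$

Let $\zeta'$ be independent with density proportional to $e^{-2\|x\|_F^2}$, and put $\mu'=e^{\|a\|_F^2/8}\mu\le K\mu$. Then $\hat\mu(\zeta)=E_{\zeta'}\hat\mu'(\zeta+\zeta')$. With $T'=(I+\Psi\Psi^*)^{-1/2}$, we have $\|T'\zeta\|_F\le3\sqrt r$. By this and (15), the density of $\zeta+\zeta'$ under $\mathbb E$ is at most $K\vartheta(\Psi)^{-0.9p}e^{-\|T'x\|_F^2/2}$. Jensen's inequality and a Gaussian integral give

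$$\mathbb E|\hat\mu(\zeta)|^2\le K\vartheta(\Psi)^{0.1p}\iint e^{-\|T'^{-1}(a-a')\|_F^2/2}\,d\mu(a)\,d\mu(a').$$

Since $\|T'^{-1}(a-a')\|_F\ge\|(a-a')^*\Psi\|_F$, the bound (10) proves (14).

*d) Proof of (13).* Let $\phi_j(\xi)=E_Ue^{i\langle\xi,aU\rangle}$ and

$$w_j=|\det\Theta_j|^{-2r}\exp\left(-\|(W-aZ)\Theta_j^{-1}\|_F^2\right).$$

As a function of $W-aZ$, the weight $w_j$ has Fourier transform bounded by $K$. Fourier inversion gives

$$E_a\left[w_j|\phi_j(\xi)|^2\right]\le K\int E_{U,U'}|\hat\mu(\zeta)|\,d\xi_0.$$

Apply the Cauchy–Schwarz inequality for each $\xi_0$, followed by (14) and (9). For the second bound below, take $\xi=0$ and also use (11). This yields

$$\mathbb E\left[w_j|\phi_j(\xi)|^2\right]\le K\vartheta(\xi)^{-0.2p},\qquad\mathbb E\left[|\det\Theta_j|^{-2}w_j\right]\le Ks^{10/p}.$$

Put $J_j=\int\vartheta(\xi)^{1/2}|\phi_j(\xi)|\,d\xi$. Since $0.1p-\frac12\ge3r$, the Cauchy–Schwarz inequality and (9) give

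$$\mathbb E\left[|\det\Theta_j|^{-1}w_jJ_j\right]\le Ks^{5/p}. \tag{16}$$

In particular, $J_j$ is almost surely finite. Each $r\times r$ minor of $\xi$ is at most $\vartheta(\xi)^{1/2}$ in modulus. So $aU_j$ has a density supported on $\mathbb B$, and each $r\times r$ minor of derivatives applied to it is a continuous function bounded by $J_j$.

All singular values of $\Theta_j^{-1}$ are at least one, so its minors are at most $|\det\Theta_j|^{-1}$ in modulus. The chain rule and the Cauchy–Binet formula give $|\psi_j(W)|\le K|\det\Theta_j|^{-1-2r}J_j$. If $\psi_j(W)\ne0$, then $\|(W-aZ)\Theta_j^{-1}\|\le2$ for every $Z$ in the piece. Thus $|\psi_j(W)|\le K|\det\Theta_j|^{-1}w_jJ_j$, and (16) proves (13). ∎

### 5) Proof of Lemma 2

Fix $V\in\mathbb C^{M\times r}$ with $VV^*\preceq\Sigma$ and $\|V\|\le\delta\tau$. Put $n=41r$, $\lambda=1+\|A\|$ and $\Phi(\Xi)=F(\Sigma-\frac12VV^*+\Xi)$. For Hermitian $H$ with $\|H\|\le h/2$, let $R=(\frac12I+H)^{1/2}$ and $C=[\tau A,\,VR]$. Then $\|C\|\le\lambda\tau$, and

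$$G(H):=F'(\Sigma+VHV^*)=\Phi(CC^*).$$

Let $\Phi_j=\mathcal D_{j+1}\cdots\mathcal D_n\Phi$, and let $O_j$ be a Haar-distributed $n\times j$ isometry. Applying (8) for $j=n,\dots,2r+1$ gives $G=G_1+G_2$, where

$$G_1=E_O\,\Phi_{2r}(CO_{2r}O_{2r}^*C^*),\qquad G_2=\sum_{j=2r+1}^n\int_0^1\frac{t^{j-1}}{(j-1)!}\,\frac{E_{O,v}(\mathcal E_j\Phi_j)(\Xi_{j,t})}{1-t}\,dt$$

and $\Xi_{j,t}=CO_j(I-tvv^*)O_j^*C^*$.

On matrices $\Omega$ of size at most $n$, each $\mathcal E_i$ is a sum of at most $n^{3i}$ signed monomials of degree $i$ in $\Omega$ and in $\partial/\partial\Omega$. By the Leibniz rule, the operator products above have order at most $n^2$, and their coefficients have absolute sum at most $K$.

*a) The remainder.* Write $\Xi_{j,t}=C'C'^*$ with $C'=CO_j(I-tvv^*)^{1/2}$. Commute $\mathcal E_j$ so that it acts first, and substitute $\Xi=C'\Omega C'^*$. Then $(\mathcal E_j\Phi_j)(\Xi_{j,t})$ is a combination of derivatives of $\det(\partial/\partial\Omega)\,\Phi(C'\Omega C'^*)$ at $\Omega=I$. Given $A$, $O_j$ and $v$, the bound (7) with $2r$ in place of $r$ shows that its expected norm is at most

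$$K\lambda^{4r}\left(\varepsilon_{2r}(F,\tau)+\eta^M\right).$$

Near $t=1$, substitute $\Xi=CO_j\Omega O_j^*C^*$ instead. At $\Omega=I-tvv^*$, the factor $\det\Omega$ cancels $1-t$. The total covariance is at least $\eta I\succeq\eta\lambda^{-2}CC^*$, so (5) bounds the integrand by $K(\lambda^2/\eta)^{n^2}$.

Split the integral at $1-t=\eta^M(\eta/\lambda^2)^{n^2}$. The integral of $1/(1-t)$ up to that point is at most $K\lambda$, and $E\lambda^{4r+1}\le K$. Therefore

$$E\|G_2(H)\|_\infty\le K\left(\varepsilon_{2r}(F,\tau)+\eta^M\right). \tag{17}$$

*b) The main term.* By (5), $\|\Phi_{2r}(XX^*)\|_\infty\le K$ for every $X\in\mathbb C^{M\times2r}$. Since $\delta^{-2}VV^*\preceq\tau^2I$, we can write $\tau A=A'+\delta^{-1}Va$, where $a$ is a standard Gaussian $r\times40r$ matrix independent of the Gaussian matrix $A'$.

Let $Z$ be the first $40r$ rows of $O_{2r}$ and $Y$ the last $r$ rows. Define $g(Z,W)=\Phi_{2r}(XX^*)$ with $X=A'Z+\delta^{-1}VW$. This function does not depend on $a$, and

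$$G_1\left(RR^*-\tfrac12I\right)=E_O\,g(Z,aZ+\delta RY).$$

The identity also holds for non-Hermitian $R$, by the unitary invariance of $O_{2r}$. Apply $\det(\partial/\partial R)$, for which $\bar R$ is a constant. The Cauchy–Binet formula gives

$$\overline{\det R}\;\det(\partial/\partial H)\,G_1=\delta^r\sum_{|\mathcal I|=r}E_O\left[\det Y_{\mathcal I}\;(\det\partial_{\mathcal I}g)(Z,aZ+\delta RY)\right].$$

Split $Z$ into its first $p=38r$ rows $Z_1$ and the remaining rows $Z_2$, and split $a=[a_1,a_2]$ accordingly. A $p\times q$ block of an $n\times n$ Haar unitary matrix, with $p+q\le n$, has density proportional to $\det(I-Z_1^*Z_1)^{n-p-q}$ on $\mathbb B$ [20, Sec. 3.8]. Here the exponent is $r$, so this density $\rho$ is continuous and at most $K$. By unitary invariance, the remaining rows of $O_{2r}$ equal $O'(I-Z_1^*Z_1)^{1/2}$ for an independent Haar isometry $O'$.

Condition on $\Gamma'$, $A'$, $a_2$ and $O'$. Then $Z_2$ and $Y$ are continuous functions of $Z_1$. The function

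$$f(Z_1,W)=\rho(Z_1)\,\det Y_{\mathcal I}\;g(Z,\,W+a_2Z_2+\delta RY)$$

has norm at most $K$, so Lemma 3 applies to it with the Gaussian matrix $a_1$. We obtain

$$E\|\det(\partial/\partial H)\,G_1(H)\|_\infty\le K\delta^rs^{1/r}.$$

Together with (17), (6) and $\eta^M\le\delta^r$, this proves the lemma. ∎

### 6) Proof of Corollaries 1 and 2

Let $L=\lceil\log_2N\rceil$, and let $r=2^m$ be the largest power of two not exceeding $\beta M/(80L)$. Put $\delta=\kappa^{-\beta/(4L)}$ and $\eta=\kappa^{\beta-1}$. By (4), we have $r\ge2$, $m\le L$, $\operatorname{rank}\Gamma\le\beta M$ and $\delta^{2(L+m)}\ge\kappa^{-\beta}$.

The bound on $S$ controls the first term of (2). The second term requires $\log\kappa\ge cML(L+\log\log\kappa)$. This follows from (4) with a larger constant, because $L\ge\log M$ and $x/\log x$ increases for $x\ge e$. Theorem 1 therefore applies, after rescaling the samples, to

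$$\Sigma_0=\kappa^{-\beta}\Gamma+\kappa^{-1}I,\qquad\Sigma_1=\kappa^{-\beta}\Gamma+\kappa^{-2\beta}I.$$

Since $E\operatorname{tr}\Gamma\le M^2$, the event that $\|\Gamma\|\le\kappa^\beta/2$ and all $\Gamma_{ii}\ge\kappa^{-\beta}$ has probability at least $1-3M^2\kappa^{-\beta}\ge0.9$. On this event, both matrices belong to $\mathcal C_\kappa$ and have diagonal entries in $[\kappa^{-2\beta},1]$. The log-determinant and the log-Hadamard ratio are then at least $-2\beta M\log\kappa$ at $\Sigma_1$ and at most $-(1-3\beta)M\log\kappa$ at $\Sigma_0$.

Compare the estimate with $-\frac12M\log\kappa$. By (3), some $\Gamma$ in the event makes the two acceptance probabilities differ by at most $0.1$. The comparison then errs with probability at least $0.45$ at one of the two matrices. This proves Corollary 1.

For Corollary 2, a processor that observes $z$ can generate $g$ internally and simulate either hypothesis without extra memory. By (3), passing from $\Sigma_0$ to $\Sigma_1$ changes each of the two probabilities by at most $\sqrt\delta$ in expectation. At $\Sigma_1$, the Kullback–Leibler divergence between the hypotheses is at most $NM\kappa^{-\beta}$.

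By Pinsker's inequality, the expected absolute difference at $\Sigma_0$ is at most $2\sqrt\delta+(NM\kappa^{-\beta})^{1/2}\le0.01$. Some $\Gamma$ in the above event thus gives a difference of at most $0.1$. Finally, the mutual information is

$$\log\det\left(I+\kappa^{-3\beta}\Sigma_0^{-1}\right)\ge(1-\beta)(1-3\beta)M\log\kappa.\qquad\blacksquare$$

### 7) Proof of Theorem 2

The estimator is a pivoted Gram–Schmidt procedure that recomputes its basis on demand. Recursion over blocks or scales is used in a similar way in [21], [22].

Let $\epsilon=1/(cM^2)$, and use the inner product $q^*\Sigma w$, with norm $\|\cdot\|_\Sigma$. By Bernstein's inequality, the average of $(q^*x)(x^*w)$ over $n_0$ fresh samples estimates $q^*\Sigma w$ within $\epsilon\|q\|_\Sigma\|w\|_\Sigma$, except with probability $4e^{-\epsilon^2n_0/c}$. Assume for now that all these estimates succeed.

Number the coordinate vectors $u_1,u_2,\dots$ in the order in which they are chosen as pivots. Let $\Pi_i$ be the $\Sigma$-orthogonal projection that annihilates the first $i$ of them. Put $d_i=\|\Pi_{i-1}u_i\|_\Sigma^2$ and $q_i=\Pi_{i-1}u_i/\sqrt{d_i}$. Then $\det\Sigma=\prod_i d_i$ and $\kappa^{-1}\le d_i\le1$.

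The pivots are grouped into consecutive blocks. Let $i^-$ be the number of pivots that precede the block of $i$. For each pivot we store a vector $b_i$, supported on $u_{i^-+1},\dots,u_i$, such that

$$\|\Pi_{i^-}b_i-q_i\|_\Sigma\le50M\epsilon. \tag{18}$$

*a) Projection.* For $w$ supported off the first $i$ pivots, the routine $\mathrm{Proj}(w,i)$ changes only those $i$ coordinates and returns $\Pi_iw$ with relative error at most $10M\epsilon$ in $\|\cdot\|_\Sigma$. For $i=0$ it does nothing. Otherwise it repeats, $c\log\kappa$ times, the update

$$w\leftarrow w-\sum_{j\le i}\hat q_j\,\widehat{\hat q_j^*\Sigma w},\qquad\hat q_j=\mathrm{Proj}(b_j,j^-),$$

computing one term at a time with estimated inner products.

By induction, $\hat q_j$ lies in the span of the first $j$ pivots and is within $70M\epsilon$ of $q_j$. Write $w^\perp=\Pi_iw$ and $w^\parallel=w-w^\perp$. An update preserves $w^\perp$. It replaces $\|w^\parallel\|_\Sigma$ by at most

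$$210M^2\epsilon\|w^\parallel\|_\Sigma+3M\epsilon\|w\|_\Sigma\le\tfrac12\|w^\parallel\|_\Sigma+4M\epsilon\|w^\perp\|_\Sigma.$$

This allows for rounding to $O(\log\kappa)$ bits, since all working vectors have norm between $\kappa^{-c}$ and $\kappa^c$. Initially $\|w\|_\Sigma\le\sqrt\kappa\,\|w^\perp\|_\Sigma$, so the routine attains the stated accuracy.

*b) Pivoting.* At step $i$, compute $\mathrm{Proj}(u,i-1)$ for each remaining coordinate vector $u$ and estimate its squared norm. Keep the vector $w$ with the largest estimate $\hat d_i$. Then $|\hat d_i/d_i-1|\le2\epsilon$ and $\|w/\hat d_i^{1/2}-q_i\|_\Sigma\le20M\epsilon$. The output $\sum_i\log\hat d_i$ thus has error at most one.

Let $k=\lceil M/L\rceil$, and let $\hat d$ be the first estimate in the current block. Start a new block at $i$ if the current one has $k$ pivots or if $\hat d_i<\kappa^{-1/L}\hat d$. By the pivoting rule, no estimate exceeds twice an earlier one. Hence there are $O(L)$ blocks.

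Define $b_i$ by restricting $w/\hat d_i^{1/2}$ to the block of $i$ and rounding to multiples of $\epsilon/\hat d^{1/2}$, where $\hat d$ now refers to that block. Restriction does not change the image under $\Pi_{i^-}$. Every coordinate vector $u$ in the block has $\|\Pi_{i^-}u\|_\Sigma^2\le2\hat d$, so (18) holds.

*c) Cost.* The Gram matrix of the vectors $\Pi_{i^-}u_j$ in a block is $T\operatorname{diag}(d_j)T^*$, with $T$ unit triangular. Pivoting bounds the entries of $T$ by $2$, so $\|T^{-1}\|\le3^k$. Each entry of $b_i$ therefore takes $O(k+L^{-1}\log\kappa+\log M)=O(L^{-1}\log\kappa)$ bits. All the $b_i$ together take $O(M^2\log\kappa/L^2)$ bits.

The recursion has depth $O(L)$. Its working vectors and counters, the pivot order and the $\hat d_i$ take $O(LM\log\kappa)$ bits, which is within the same bound because $L^3\le M$.

At most $(\log\kappa)^{cL}$ inner products are estimated. With $n_0=c\,\epsilon^{-2}L\log\log\kappa$, all estimates succeed with probability at least $0.9$, and $N\le(\log\kappa)^{cL}$. If a memory or sample limit is exceeded, the processor stops with an arbitrary output. ∎

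## REFERENCES

[1] F. de Cabrera, J. Riba, and G. Vázquez, "Entropy-based covariance determinant estimation," *IEEE SPAWC*, 2017.

[2] D. Cochran, H. Gish, and D. Sinno, "A geometric approach to multiple-channel signal detection," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[3] N. R. Goodman, "The distribution of the determinant of a complex Wishart distributed matrix," *Ann. Math. Statist.*, vol. 34, 1963.

[4] T. T. Cai, T. Liang, and H. H. Zhou, "Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions," *J. Multivariate Anal.*, vol. 137, 2015.

[5] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *FOCS*, 2016.

[6] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[7] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

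[8] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[9] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[10] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[11] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[13] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720.

[14] J. Håstad, "Almost optimal lower bounds for small depth circuits," *STOC*, 1986.

[15] E. L. Grinberg, "Radon transforms on higher rank Grassmannians," *J. Differential Geom.*, vol. 24, 1986.

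[16] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford Univ. Press, 1994.

[17] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[18] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[19] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Math. J.*, vol. 102, 2000.

[20] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton Univ. Press, 2010.

[21] M. Blanchard, J. Zhang, and P. Jaillet, "Memory-constrained algorithms for convex optimization," *NeurIPS*, 2023.

[22] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," *COLT*, 2022.
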